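\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\BF}{\mathrm{BF}_{01}}
\newcommand{\BFp}{\widetilde{\mathrm{BF}}_{01}}

\begin{document}
\title{\bf A short proof of the consistency of a Bayes factor for the Kendall rank correlation coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Zhang, Ye and Wang that the Bayes factor for Kendall's $\tau$ under a truncated normal prior is consistent under both hypotheses. The proof bounds the prior density from below on its support and from above near the null value. It uses neither the closed form of the Bayes factor nor the asymptotic normality of the test statistic. The original rate conditions weaken to a bounded prior location and a prior scale of larger order than $n^{-1/2}$. For the degenerate null values $\pm1$ we find the exact extra condition required. The closed form in the original paper has one fraction inverted, and we also prove the theorem for that expression as printed, at every null value.

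\medskip\noindent\textbf{Key words}: Bayes factor, consistency, Kendall's $\tau$, truncated normal prior.
\end{abstract}

\section{Introduction}\label{sec:intro}

Kendall's coefficient measures the association between two ordinal variables by comparing concordant and discordant pairs of observations \citep{Kendall}. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, and put
\[
\xi_{ij}=\operatorname{sgn}\{(X_i-X_j)(Y_i-Y_j)\},\qquad \tau=\mathrm E\,\xi_{12}.
\]
For a given $\tau_0\in[-1,1]$, the hypotheses
\begin{equation}\label{hyp}
H_0:\tau=\tau_0\quad\text{versus}\quad H_1:\tau\ne\tau_0
\end{equation}
can be compared through the statistic
\begin{equation}\label{T}
T=\frac{\sum_{i<j}(\xi_{ij}-\tau_0)}{\sqrt{n(n-1)(2n+5)/18}}.
\end{equation}
Here $\tau_0$ is subtracted from each summand, so that $T$ is centered under $H_0$. A Bayes factor in favor of $H_0$ is \emph{consistent} if, for each fixed distribution of $(X_1,Y_1)$, it tends in probability to $\infty$ when $H_0$ holds and to $0$ when $H_1$ holds.

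\citet{Johnson} proposed building Bayes factors from the distribution of a test statistic. \citet{YJ} extended this to rank statistics, and \citet{Doorn} supplied a default prior for Kendall's $\tau$. \citet{ZYW} then chose a truncated normal prior whose location and scale may change with $n$. They obtained a closed form for the Bayes factor, and their main result (their Theorem 2) is its consistency. Their proof, the only one we know, splits the closed form into four factors and finds the order of each, tracking several competing powers of $n$ under each hypothesis.

For a fixed prior that is continuous and positive, consistency in regular models is classical; see \citet{JR} and the review by \citet{CK}. That case does not contain the theorem of \citet{ZYW}, because their prior density may diverge at the null value and may vanish faster than any power of $n$ at the true value.

In this paper, we show that crude bounds on these two effects are enough. The devices are old. Bounding a marginal likelihood from below by the prior mass near the truth goes back to \citet{Schwartz}, and separating a neighborhood of the peak from the rest of an integral is the first step of Laplace's method. Used here, they give the following.
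\begin{itemize}
\item Consistency follows from one bound on the marginal likelihood under each hypothesis. No closed form, posterior distribution or asymptotic expansion enters.
\item The only probabilistic tool is Chebyshev's inequality.
\item No relation between the rates of the prior location and scale is needed when $|\tau_0|<1$.
\item The values $\tau=\pm1$ and $\tau_0=\pm1$, which the earlier order calculations do not reach, are covered.
\end{itemize}

Section \ref{sec:inference} sets up the model, states the results and examines their conditions. Section \ref{sec:data} checks the closed form against a reported value, and Section \ref{sec:end} concludes. The theorems are proved in the Appendix.

\section{Bayesian inference}\label{sec:inference}

We describe the working likelihood in Section \ref{sec:model}, the Bayes factor in Section \ref{sec:BF}, and the role of the hyperparameters in Section \ref{sec:hyper}.

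\subsection{Modeling the test statistic}\label{sec:model}

Write
\[
s=\tfrac32\sqrt n,\qquad \Delta=\tau-\tau_0,\qquad I=[-1-\tau_0,\;1-\tau_0].
\]
The interval $I$ has length $2$ and contains both $0$ and $\Delta$. The working likelihood of a shift $\delta\in I$ is $\phi(T-s\delta)$, where $\phi$ is the standard normal density.

We do not assume that this likelihood is correct. Consistency rests only on the fact that
\begin{equation}\label{tight}
T-s\Delta=O_p(1).
\end{equation}
This is immediate in the working model. For actual data it follows from the usual variance count for a $U$-statistic \citep{Hoeffding}. Let $\hat\tau$ be the average of the $\xi_{ij}$, $i<j$. Each of these signs is independent of all but at most $2n-3$ of them, so $\operatorname{Var}\hat\tau\le(2n-3)/\binom n2\le4/n$. Since $T=s(\hat\tau-\tau_0)\sqrt{(2n-2)/(2n+5)}$, we have $\operatorname{Var}T\le9$ and $\mathrm ET-s\Delta\to0$. Chebyshev's inequality gives (\ref{tight}).

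\subsection{The Bayes factor under the truncated normal prior}\label{sec:BF}

Let $\lambda_n\in\mathbb R$ and $\kappa_n>0$. Under $H_1$ the shift has the prior density $\pi_n(\delta)$ that is proportional to $\exp\{-(\delta-\lambda_n)^2/(2\kappa_n^2)\}$ on $I$ and zero elsewhere. The Bayes factor is
\begin{equation}\label{BF}
\BF=\frac{\phi(T)}{m_n(T)},\qquad m_n(T)=\int_I\phi(T-s\delta)\,\pi_n(\delta)\,d\delta.
\end{equation}
To write it in closed form, put
\[
v_n=1+s^2\kappa_n^2,\qquad \sigma_n^2=\frac{\kappa_n^2}{v_n},\qquad \mu_n=\sigma_n^2\Bigl(sT+\frac{\lambda_n}{\kappa_n^2}\Bigr),
\]
and let $P_n$ and $Q_n$ be the probabilities of $I$ under $N(\lambda_n,\kappa_n^2)$ and $N(\mu_n,\sigma_n^2)$, respectively.

\begin{theorem}\label{thm:form}
The Bayes factor in (\ref{BF}) equals
\begin{equation}\label{form}
\BF=\sqrt{v_n}\,\exp\Bigl\{\frac12\Bigl(\frac{\lambda_n^2}{\kappa_n^2}-\frac{\mu_n^2}{\sigma_n^2}\Bigr)\Bigr\}\,\frac{P_n}{Q_n}.
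\end{equation}
\end{theorem}

This is Theorem 1 of \citet{ZYW}, except that their equation (7) has $Q_n/P_n$ as its last factor. We denote their printed expression by
\begin{equation}\label{printed}
\BFp=\BF\,(Q_n/P_n)^2.
\end{equation}
Section \ref{sec:data} indicates that the inversion is only a misprint. We nevertheless treat both quantities, so that their consistency theorem is covered on either reading. Theorem \ref{thm:form} is used only in part (c) of the next result. We write $x_+=\max(x,0)$.

\begin{theorem}\label{thm:main}
Let $\tau_0\in[-1,1]$, let $\lambda_n$ be bounded, and let $n\kappa_n^2\to\infty$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] Under $H_1$, $n^{-1}\log\BF\to-9\Delta^2/8$. In particular, $\BF\to0$.
\item[(b)] Under $H_0$, $\BF\to\infty$ if $|\tau_0|<1$. The same holds for $|\tau_0|=1$ if
\begin{equation}\label{edge}
(\tau_0\lambda_n)_+=o(\sqrt n\,\kappa_n^2).
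\end{equation}
\item[(c)] If $\kappa_n$ is also bounded, then $\BFp\to0$ under $H_1$ and $\BFp\to\infty$ under $H_0$, for every $\tau_0$ and without (\ref{edge}).
\end{enumerate}
\end{theorem}

The theorem of \citet{ZYW} is the following special case. Their corollary on fixed hyperparameters is the case $a=b=0$, in which (\ref{edge}) is automatic.

\begin{corollary}\label{cor}
Let $\lambda_n=O(n^{-a})$ and let $\kappa_n$ be of exact order $n^{-b}$, where $0\le a\le b<1/2$. Then $\BFp$ is consistent for (\ref{hyp}) for every $\tau_0\in[-1,1]$. So is $\BF$, unless $|\tau_0|=1$ and (\ref{edge}) fails.
\end{corollary}

\subsection{The conditions on the hyperparameters}\label{sec:hyper}

The remarks in this subsection are not used in the proofs. They show that the two qualifications in Corollary \ref{cor} cannot be removed.

First, \citet{ZYW} write $\kappa_n=O(n^{-b})$, and their proof uses this as an exact order. An upper bound alone is not enough. Take $\tau=\tau_0=0$, $\lambda_n=0$ and $\kappa_n=1/n$. Then $v_n,P_n,Q_n\to1$ and $\mu_n/\sigma_n\to0$ in probability, so both $\BF$ and $\BFp$ tend to $1$. On the other hand, Theorem \ref{thm:main} shows that the restriction $a\le b$, which they describe as necessary, can be dropped.

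Second, when $|\tau_0|=1$, condition (\ref{edge}) holds whenever $\lambda_n\in I$. In the setting of Corollary \ref{cor} it also holds whenever $2b-a<1/2$. If it fails, then $\BF$ is inconsistent. To see this, take $\tau_0=-1$ by symmetry, so that $I=[0,2]$. Under $H_0$ every $\xi_{ij}$ equals $-1$ almost surely, and hence $T=0$. For some $\eta>0$ and infinitely many $n$ we have $-\lambda_n\ge\eta s\kappa_n^2$, which gives
\[
\pi_n(\delta+1/s)\le e^{-\eta}\pi_n(\delta)\qquad(\delta\ge0).
\]
Integration shows that $[0,1/s]$ has prior mass at least $1-e^{-\eta}$. Thus $m_n(0)\ge(1-e^{-\eta})\phi(1)$, and $\BF$ is bounded along these $n$. An example is $\lambda_n=-1$, $\kappa_n=n^{-1/4}$.

\section{A real-data check}\label{sec:data}

For data on brain size and IQ, \citet{ZYW} report $n=40$ and a sample coefficient of $0.3251$. With $\tau_0=0$, these values give $T\approx2.954$. For $(\lambda_n,\kappa_n)=(0,1)$ we have $v_n=91$, $P_n\approx0.6827$ and $Q_n\approx1$, so that
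\[
\BF\approx0.1273\times0.6827\approx0.0869,\qquad \BFp\approx0.1273/0.6827\approx0.19.
\]
Their Table 1 lists $0.0869$, in agreement with (\ref{form}).

\section{Concluding remarks}\label{sec:end}

We have derived consistency from two properties of the prior. Its density is at least $e^{-o(n)}$ on $I$, which is too mild to offset the exponential decay of $\phi(T)$ under $H_1$. Its density is $o(\sqrt n)$ near the origin, which makes the marginal likelihood vanish under $H_0$. Since the data enter only through (\ref{tight}), Theorem \ref{thm:main} holds for any statistic with that property, even if the working likelihood has the wrong variance or shape.

\section*{Appendix}

We drop the subscript $n$ throughout.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:form}}

This is the Savage--Dickey calculation \citep{Dickey}. Let $p$ and $q$ be the densities of $N(\lambda,\kappa^2)$ and $N(\mu,\sigma^2)$. Then
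\[
\frac{\phi(T-s\delta)}{\phi(T)}\,\frac{p(\delta)}{p(0)}
=\exp\Bigl\{\frac{\mu\delta}{\sigma^2}-\frac{\delta^2}{2\sigma^2}\Bigr\}
=\frac{q(\delta)}{q(0)}.
\]
Since $p=P\pi$ on $I$, integration over $I$ gives $P/\{p(0)\,\BF\}=Q/q(0)$, which is (\ref{form}). \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}}

\smallskip
\noindent(a) Put $M=2+\sup_n|\lambda_n|$. On $I$ the function $\exp\{-(\delta-\lambda)^2/(2\kappa^2)\}$ lies between $e^{-M^2/(2\kappa^2)}$ and $1$, so $\pi\ge\frac12e^{-M^2/(2\kappa^2)}$ there. As $1/s<1$, the interval $I$ contains an interval of length $1/s$ with endpoint $\Delta$. Keeping only that part of the integral in (\ref{BF}), we get
\[
1\ \ge\ m(T)\ \ge\ \frac1{2s}\,e^{-M^2/(2\kappa^2)}\,\phi\bigl(|T-s\Delta|+1\bigr).
\]
By (\ref{tight}) and $\kappa^{-2}=o(n)$, it follows that $\log m(T)=o_p(n)$. By (\ref{tight}) again, $n^{-1}\log\phi(T)\to-9\Delta^2/8$ in probability. This proves (a).

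\medskip
\noindent(b) The idea is that a short step toward $\lambda$ cannot lower the prior density much, so the density cannot be large at the starting point. Let $|\tau_0|<1$. Choose $\varepsilon=\pm1$ with $\varepsilon\lambda\ge0$, and put $h=\min\{\kappa,(1-|\tau_0|)/2\}$, so that $sh\to\infty$. If $\delta\in I$, $|\delta|\le h$ and $0\le u\le h$, then $\delta+\varepsilon u\in I$ and
\begin{equation}\label{step}
\log\frac{\pi(\delta+\varepsilon u)}{\pi(\delta)}
=\frac{\varepsilon\lambda u-\varepsilon\delta u-u^2/2}{\kappa^2}\ \ge\ -3.
\end{equation}
For $|\tau_0|=1$, step inward instead: take $\varepsilon=-\tau_0$ and $h=\min\{\kappa,1,\kappa^2/(\tau_0\lambda)_+\}$, with $\kappa^2/0=\infty$. The step stays in $I$ and $\varepsilon\lambda u\ge-\kappa^2$, so (\ref{step}) still holds, and $sh\to\infty$ by (\ref{edge}).

Exponentiating (\ref{step}) and integrating over $u$ gives $1\ge he^{-3}\pi(\delta)$. Thus $\pi\le e^3/h$ on $[-h,h]$. Split the integral in (\ref{BF}) at $|\delta|=h$ and use $\int_{\mathbb R}\phi(T-s\delta)\,d\delta=1/s$. Whenever $|T|\le sh$, this yields
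\[
m(T)\ \le\ \frac{e^3}{sh}+\phi\bigl(sh-|T|\bigr).
\]
Under $H_0$ we have $T=O_p(1)$. Hence $m(T)\to0$ in probability while $1/\phi(T)=O_p(1)$. This proves (b), and with it the consistency of the Bayes factor.

\medskip
\noindent(c) It remains to treat the expression with the inverted fraction. With $M$ as in (a), we have $1\ge P\ge2\phi(M/\kappa)/\kappa=e^{-o(n)}$. So under $H_1$, (\ref{printed}) and (a) give $\BFp\le\BF/P^2\to0$ in probability.

Under $H_0$, put $x=|\mu|/\sigma$, so that $x\le|T|+|\lambda|/(\kappa\sqrt v)$. As $\sigma<1/s<1$, the interval $I$ contains an interval of length $\sigma$ with endpoint $0$. Therefore $Q\ge\phi(x+1)\ge e^{-x^2-2}$. Using (\ref{form}), (\ref{printed}), $P\le1$ and $x^2\le2T^2+2\lambda^2/(\kappa^2v)$, we obtain, once $v\ge6$,
\[
2\log\BFp\ \ge\ \log v+\frac{\lambda^2}{\kappa^2}-3x^2-4\ \ge\ \log v-6T^2-4.
\]
The right side tends to $\infty$ in probability, because $v\to\infty$ and $T=O_p(1)$. \hfill$\square$

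\end{document}
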